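# A One-Induction Proof of the PAC Bounds for Data-Driven Risk Limiting Dispatch

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Qin, Poolla and Varaiya gave excess cost bounds for five algorithms that learn a generator dispatch rule from data. The usual proof of such bounds combines three theorems about the whole sample: bounded differences, symmetrization and contraction. We replace them with a two-line comparison for one data point and a single induction. The proof is self-contained. It gives all five bounds, with half the leading constant, under the cost normalization that the original argument needs but does not state. We show that the printed bounds are false without a normalization, and prove a version valid at every cost scale. The proof carries over to power networks with uniform reserve.**

## I. Introduction

In risk limiting dispatch (RLD) [2], an operator buys generation before the net demand is known and pays a higher price for any shortfall. Qin, Poolla and Varaiya [1] learn the dispatch rule by minimizing this cost on historical data. Their main theorem bounds the excess cost of the learned rule for linear, kernel and neural network classes.

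The bounds are assembled from imported results. When these are unpacked, the shortest proof we know of passes over the sample three times:

- a *concentration* step compares the worst-case estimation error with its mean, using McDiarmid's inequality;
- a *symmetrization* step introduces a second, "ghost" sample and exchanges points at random, to reach the Rademacher complexity of the loss class;
- a *contraction* step removes the cost function, one data point at a time.

In this paper we show that the first pass can do the work of all three. The induction behind McDiarmid's inequality replaces each data point by an independent copy. It works equally well if the point is replaced by anything that does not decrease expected suprema. We replace it directly by a random sign times the output of the dispatch rule, and justifying this takes two displayed formulas.

### A. Contribution and paper organization

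Sections II and III recall the problem and the algorithms. Section IV proves the main theorem of [1] with one induction on the sample size. There is no ghost sample, no complexity of a loss class, and no two-sided deviation bound. Section V treats networks, where a change of variables replaces the sensitivity theory of linear programs used in [1]. Everything we use beyond the inequalities of Jensen, Markov and Hölder is proved in the appendices.

One correction is unavoidable. The confidence term $\sqrt{2\log(2/\delta)/n}$ in [1, Theorem 1] comes from a result for losses in $[0,1]$ [3], and for unrestricted prices the printed theorem is false (Proposition 1). Our Theorem 1 holds for all prices. It implies the printed bounds whenever that normalization holds (Corollary 1).

### B. Literature

The three-step argument combines [3], [4] and [5]. Streamlined accounts are in [6, Ch. 26] and [7, Ch. 4]. For related guarantees in decision problems see [8], [9], and for RLD with vector-valued rules, which we do not treat, see [10].

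Our ingredients are classical, and the contribution is the way they are combined.

- Identity (9) is the core of Meir and Zhang's proof [11] of the contraction inequality of Ledoux and Talagrand [5]. Maurer [12] isolates that step for one data point with an arbitrary offset, as we do.
- Inequality (10) is the convexity argument of symmetrization, reduced to one data point.
- The exponential induction follows Hoeffding [13] and McDiarmid [4].
- The function $\Psi_n$ of Lemma 2 is of the "random playout" type used in online learning by Rakhlin, Shamir and Sridharan [14].
- The class computations in Lemma 3 are the standard ones [3], [17], [18]. Better dependence on network depth is known [19].

The closest argument we know is that of Rakhlin, Sridharan and Tewari [15]. They replace signed loss terms by linear terms one at a time, in expectation and after a separate symmetrization. A tail bound in a related setting is obtained in [16] through sequential complexities.

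Our smaller constants come from the familiar device of subtracting the loss of the optimal rule, which is also available in the three-step argument.

## II. Formulation

### A. Notations

For a function $a$ on a set $T$, we write $\sup a=\sup_{t\in T}a(t)$. A random function on $T$ is *bounded* if one constant bounds the absolute values of all its realizations. Its expectation is taken pointwise. The symbols $\xi,\xi_1,\xi_2,\ldots$ denote uniform random signs, independent of each other and of the data. Logarithms are natural, and $\mathbf 1$ is the vector of ones.

As in [1], we take the suprema that occur to be measurable. This is automatic for the four parametric classes below and for separable kernel spaces, where suprema can be restricted to a countable dense set of rules.

### B. Data-driven risk limiting dispatch

Dispatching $u\in\mathbb R$ against a net demand $d\in[D^{\min},D^{\max}]$ costs

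$$c(u,d)=\alpha u+\beta(d-u)_+,\qquad 0<\alpha<\beta .$$

A dispatch rule $h$ maps a feature vector $x\in\mathcal X\subset\mathbb R^p$ to a dispatch. Its loss at $z=(x,d)$ is $\ell(h,z)=c(h(x),d)$. The slopes of $c(\cdot,d)$ are $\alpha-\beta$ and $\alpha$, so with $C^{\max}=\max\{\alpha,\beta-\alpha\}$,

$$|\ell(h,z)-\ell(h',z)|\le C^{\max}\,|h(x)-h'(x)|. \tag{1}$$

We keep the two assumptions of [1].

**A1** The training points $Z_i=(X_i,D_i)$, $i=1,\ldots,n$, are independent copies of $Z=(X,D)$.

**A2** Every $x\in\mathcal X$ satisfies $\|x\|_\infty\le X^{\max}$.

## III. Learning algorithms

Each algorithm performs empirical risk minimization (ERM) over a class $\mathcal H$:

$$\widehat h\in\operatorname*{argmin}_{h\in\mathcal H}\ \sum_{i=1}^n\ell(h,Z_i). \tag{2}$$

*1) Linear rules (L2, L1):* For $q=2$ or $q=1$, the class consists of the maps $x\mapsto w^\top x$ with $\|w\|_q\le W_q^{\max}$.

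*2) Kernel rules (K):* The class is the ball of radius $V^{\max}$ in a reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\le (K^{\max})^2$.

*3) Neural networks (NN2, NN1):* The class consists of the maps

$$x\mapsto\sigma\big(W^{(m)}\sigma(\cdots\sigma(W^{(1)}x)\cdots)\big),$$

where $W^{(j)}\in\mathbb R^{d_j\times d_{j-1}}$, $d_0=p$ and $d_m=1$. For $q=2$ or $q=1$, each row of each matrix has $\ell_q$ norm at most $W_q^{\max}$. The activation $\sigma$ acts entrywise and is any 1-Lipschitz function with $\sigma(0)=0$.

## IV. Performance

### A. Preliminaries

Let $L(h)=\mathbb E\,\ell(h,Z)$, and let $h^\star$ minimize $L$ over $\mathcal H$. The *excess cost* of $h$ is $L(h)-L(h^\star)$.

*Definition 1 (Cost scale):* A number $B>0$ is a cost scale if, for each $h\in\mathcal H$, the function $z\mapsto\ell(h,z)-\ell(h^\star,z)$ takes its values in an interval of length $2B$.

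If the losses lie in $[0,1]$, then $B=1$ is a cost scale. A cost scale always exists: each class is uniformly bounded, and by (1) any positive $B\ge 2C^{\max}\sup_{h,x}|h(x)|$ will do.

### B. Main results

**Theorem 1 (PAC for ERM):** Assume A1 and A2. Let $\mathcal H$ be one of the five classes, let $\kappa$ be its entry in Table I, and let $B$ be a cost scale. For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$L(\widehat h)-L(h^\star)\le\frac{2C^{\max}\kappa}{\sqrt n}+B\sqrt{\frac{2\log(1/\delta)}{n}}. \tag{3}$$

TABLE I. Constants of the hypothesis classes

| ERM | $\kappa$ |
|---|---|
| L2 | $X^{\max}W_2^{\max}\sqrt p$ |
| L1 | $X^{\max}W_1^{\max}\sqrt{2\log(2p)}$ |
| K | $V^{\max}K^{\max}$ |
| NN2 | $2^{m-1}(W_2^{\max})^mX^{\max}\sqrt p\,\prod_{j=1}^m\sqrt{d_j}$ |
| NN1 | $2^{m-1}(W_1^{\max})^mX^{\max}\sqrt{2\log(2p)}$ |

In this notation, each of the five bounds printed in [1, Theorem 1] reads

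$$L(\widehat h)-L(h^\star)\le\frac{4C^{\max}\kappa}{\sqrt n}+\sqrt{\frac{2\log(2/\delta)}{n}}. \tag{4}$$

Comparing (3) and (4) term by term gives the following.

**Corollary 1:** If $B=1$ is a cost scale, and in particular if the losses lie in $[0,1]$, then (4) holds with probability at least $1-\delta$ for each of the five algorithms.

Solving (3) for $n$ recovers asymptotic optimality and, for fixed $B$, the sample complexities of [1, Table II].

**Corollary 2:** If $n\ge\big(2C^{\max}\kappa+B\sqrt{2\log(1/\delta)}\big)^2/\epsilon^2$, then the excess cost is at most $\epsilon$ with probability at least $1-\delta$.

The last term of (4) does not change when prices are rescaled, although the excess cost does. This is why Corollary 1 needs a hypothesis.

**Proposition 1:** For each of the five algorithms, there is an instance satisfying A1 and A2, and a $\delta\in(0,1)$, for which (4) fails with probability greater than $\delta$.

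The instance is given in Appendix IV.

### C. Uniform convergence in one pass

The following definition says when one random function may be replaced by another inside a supremum.

*Definition 2 (Domination):* For bounded random functions $Y$ and $U$ on $T$, write $Y\preceq U$ if

$$\mathbb E\sup(a+Y)\le\mathbb E\sup(a+U)\quad\text{for every bounded }a:T\to\mathbb R .$$

The first lemma concerns a single data point.

**Lemma 1:** Let $F$ and $G$ be bounded random functions on $T$, jointly independent of $\xi$, with $|F(s)-F(t)|\le|G(s)-G(t)|$ for all $s,t\in T$. Then

$$\xi F\preceq\xi G\qquad\text{and}\qquad\mathbb EF-F\preceq2\xi G .$$

The second lemma is our only induction on the sample size.

**Lemma 2:** Suppose that $Y\preceq U$, and that for each $t$ the values of $Y(t)$ lie in an interval of length $2B$. Let $Y_i$ and $U_i$ be mutually independent copies of $Y$ and $U$, and put $\Psi_n(a)=\mathbb E\sup(a+\sum_{i=1}^nU_i)$. For every bounded $a$ and every $\lambda>0$,

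$$\mathbb E\exp\Big(\lambda\sup\Big(a+\sum_{i=1}^nY_i\Big)\Big)\le\exp\Big(\lambda\Psi_n(a)+\frac{n\lambda^2B^2}{2}\Big). \tag{5}$$

In particular,

$$\mathbb E\sup\sum_{i=1}^nY_i\le\mathbb E\sup\sum_{i=1}^nU_i. \tag{6}$$

The third lemma bounds what remains once all data points have been replaced. Define

$$\rho(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\xi_ih(X_i).$$

**Lemma 3:** Each class in Table I satisfies $\rho(\mathcal H)\le\kappa\sqrt n$.

The lemmas are proved in Appendices I–III.

*Proof of Theorem 1:* On $T=\mathcal H$, put

$$F_i(h)=\ell(h,Z_i)-\ell(h^\star,Z_i),\qquad Y_i=\mathbb EF_i-F_i .$$

The function $\mathbb EF_i$ is the excess cost, and $\sum_iF_i(\widehat h)\le0$ by (2). Hence

$$n\big(L(\widehat h)-L(h^\star)\big)\le\sum_iY_i(\widehat h)\le\sup\sum_iY_i .$$

By (1) and Lemma 1, $Y_i\preceq U$, where $U(h)=2C^{\max}\xi\,h(X)$. By Definition 1, the values of each $Y_i(h)$ lie in an interval of length $2B$. By Lemma 3, $\Psi_n(0)=2C^{\max}\rho(\mathcal H)\le2C^{\max}\kappa\sqrt n$.

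For $r>0$, apply (5) with $a=0$ and $\lambda=r/(nB^2)$. Markov's inequality gives

$$\mathbb P\Big[\sup\sum_iY_i>2C^{\max}\kappa\sqrt n+r\Big]\le e^{-\lambda r+n\lambda^2B^2/2}=e^{-r^2/(2nB^2)} .$$

Take $r=B\sqrt{2n\log(1/\delta)}$ and divide by $n$. ∎

## V. Uniform reserve in a power network

Consider $N$ buses with nodal prices $\alpha,\beta\in\mathbb R^N_+$ and a nonempty compact set $\mathcal P\subset\mathbb R^N$ of feasible injections. The cost is

$$c(u,d)=\alpha^\top u+\min\{\beta^\top(g)_+:\ g+u-d\in\mathcal P\}. \tag{7}$$

There are now $Np$ features, among them a demand forecast $\widehat d\in\mathbb R^N$. A scalar rule $h$ sets a common reserve level, so that $\ell(h,z)=c(\widehat d+h(x)\mathbf 1,d)$.

In [1], this loss is shown to be Lipschitz by a theorem on perturbed linear programs [20]. Appendix V obtains the best constant directly.

**Proposition 2:** For all $\widehat d$ and $d$, the least Lipschitz constant of $\Delta\mapsto c(\widehat d+\Delta\mathbf 1,d)$ is

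$$\widetilde C=\max\{\alpha^\top\mathbf 1,\ (\beta-\alpha)^\top\mathbf 1\}.$$

The proof of Theorem 1 used the cost only through (1) and Definition 1. It therefore gives the following form of [1, Theorem 3].

**Theorem 2:** In the uniform reserve problem, Theorem 1 and Corollaries 1 and 2 remain true after substituting $Np$ for $p$ and $\widetilde C$ for $C^{\max}$.

## VI. Concluding remarks

Taking $U=Y$ in Lemma 2 gives the bounded differences inequality for suprema, by its usual proof. The three-step argument thus already contains an induction as long as ours. Choosing $U(h)=2C^{\max}\xi h(X)$ instead makes its other two passes unnecessary, at the price of formulas (9) and (10). The same lemmas remove the activations of a neural network, so no further tool is needed for those classes.

Like the bounds of [1], ours compare $\widehat h$ with the best rule in $\mathcal H$. They do not address the approximation error, or the difficulty of solving (2) for neural networks.

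## Appendix I. Proof of Lemma 1

Fix a bounded $a$. By the definition of $\xi$,

$$\mathbb E\sup(a+\xi F)=\tfrac12\,\mathbb E\big[\sup(a+F)+\sup(a-F)\big]. \tag{8}$$

Since $s$ and $t$ may be interchanged,

$$\sup(a+F)+\sup(a-F)=\sup_{s,t}\big\{a(s)+a(t)+|F(s)-F(t)|\big\}. \tag{9}$$

The right side cannot decrease when $F$ is replaced by $G$. Thus $\xi F\preceq\xi G$.

The function $a+\mathbb EF-F$ is the midpoint of $\mathbb E(a+2F)$ and $a-2F$. Convexity of the supremum gives

$$\mathbb E\sup(a+\mathbb EF-F)\le\tfrac12\,\mathbb E\big[\sup(a+2F)+\sup(a-2F)\big]. \tag{10}$$

By (8) this says $\mathbb EF-F\preceq2\xi F$, and $2\xi F\preceq2\xi G$ by the first part. ∎

## Appendix II. Proof of Lemma 2

We use Hoeffding's lemma [13]: if a random variable $M$ takes its values in an interval of length $2B$, then

$$\mathbb Ee^{\lambda M}\le e^{\lambda\mathbb EM+\lambda^2B^2/2}. \tag{11}$$

Indeed, $\psi(\lambda)=\log\mathbb Ee^{\lambda M}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EM$. Its second derivative is the variance of $M$ under the law reweighted by $e^{\lambda M}$, and so is at most $B^2$.

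We prove (5) for all bounded $a$ by induction on $n$. For $n=0$ it is an equality. For $n\ge1$, consider

$$M=\Psi_{n-1}(a+Y_1).$$

Any two realizations of $Y_1$ differ by at most $2B$ at every point, so the values of $M$ lie in an interval of length $2B$. Conditioning on $U_2,\ldots,U_n$ and using $Y\preceq U$ with the offset $a+U_2+\cdots+U_n$ gives

$$\mathbb EM=\mathbb E\sup(a+U_2+\cdots+U_n+Y_1)\le\Psi_n(a).$$

Now condition on $Y_1$, apply the induction hypothesis with the offset $a+Y_1$, and use (11). The left side of (5) is at most

$$e^{(n-1)\lambda^2B^2/2}\,\mathbb Ee^{\lambda M}\le e^{\lambda\Psi_n(a)+n\lambda^2B^2/2}.$$

This proves (5). By Jensen's inequality, (5) gives $\mathbb E\sup\sum_iY_i\le\Psi_n(0)+n\lambda B^2/2$. Letting $\lambda\downarrow0$ proves (6). ∎

## Appendix III. Proof of Lemma 3

*1) L2 and K:* In both cases the rules are $x\mapsto\langle w,\phi(x)\rangle$ in a Hilbert space, with $\|w\|\le W$, $\|\phi(x)\|\le R$ and $WR=\kappa$. For L2 take $\phi(x)=x$ and $R=X^{\max}\sqrt p$. For K take $\phi(x)=k(\cdot,x)$ and $R=K^{\max}$. Cross terms have mean zero, so

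$$\rho(\mathcal H)=W\,\mathbb E\Big\|\sum_i\xi_i\phi(X_i)\Big\|\le W\Big(\sum_i\mathbb E\|\phi(X_i)\|^2\Big)^{1/2}\le\kappa\sqrt n .$$

*2) L1:* Here $\rho(\mathcal H)=W_1^{\max}\,\mathbb E\|S\|_\infty$, where $S=\sum_i\xi_iX_i$. Jensen's inequality, independence and (11) give

$$e^{\lambda\mathbb E\|S\|_\infty}\le\sum_{k=1}^p\mathbb E\big[e^{\lambda S_k}+e^{-\lambda S_k}\big]\le2p\,e^{n\lambda^2(X^{\max})^2/2}.$$

The choice $\lambda=\sqrt{2\log(2p)/n}\,/X^{\max}$ yields $\mathbb E\|S\|_\infty\le X^{\max}\sqrt{2n\log(2p)}$.

*3) NN2 and NN1:* Let $\mathcal G_j$ be the class of functions that a unit of layer $j$ can compute before its activation. It is uniformly bounded and contains $0$. The class $\mathcal G_1$ is the corresponding linear class, and $\mathcal H=\sigma\circ\mathcal G_m$.

Apply the first part of Lemma 1 on $T=\mathcal G_j$, with $F(g)=\sigma(g(X))$ and $G(g)=g(X)$. Then (6) gives

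$$\rho(\sigma\circ\mathcal G_j)\le\rho(\mathcal G_j). \tag{12}$$

Each member of $\mathcal G_{j+1}$ has the form $\sum_sw_s\,\sigma\circ g_s$ with $g_s\in\mathcal G_j$ and $\|w\|_1\le A_j$. Here $A_j=W_1^{\max}$ for NN1 and $A_j=\sqrt{d_j}\,W_2^{\max}$ for NN2.

Put $Q(g)=\sum_i\xi_i\sigma(g(X_i))$ for $g\in\mathcal G_j$. Since $Q(0)=0$, we have $\sup|Q|\le\sup Q+\sup(-Q)$. The functions $Q$ and $-Q$ have the same law, so

$$\rho(\mathcal G_{j+1})\le A_j\,\mathbb E\sup|Q|\le2A_j\,\rho(\sigma\circ\mathcal G_j)\le2A_j\,\rho(\mathcal G_j).$$

Together with (12) for $j=m$, this gives $\rho(\mathcal H)\le\rho(\mathcal G_1)\prod_{j=1}^{m-1}(2A_j)$. Inserting parts 1 and 2, and recalling that $d_m=1$, gives the last two rows of Table I. ∎

## Appendix IV. Proof of Proposition 1

Take $p=1$, $\mathcal X=\{1\}$, $k(1,1)=1$, $m=1$ and $\sigma(y)=y_+$. Set $X^{\max}$, $K^{\max}$ and all norm bounds equal to $1$. Each class then consists of the constant dispatches in $[-1,1]$ or in $[0,1]$, and $\kappa\le\sqrt{2\log2}<1.2$.

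Let $\alpha=10$ and $\beta=20$, so that $C^{\max}=10$ and $c(u,d)=10(d+|d-u|)$. Let $D=1$ with probability $1/4$, and $D=0$ otherwise. Then $L(0)=5$ and $L(1)=10$.

Take $n=400$ and $\delta=4^{-400}/2$. With probability $2\delta$, every training demand equals $1$. On that event the unique empirical minimizer is the dispatch $1$, whose excess cost is at least $5$. The right side of (4) is less than

$$\frac{4\cdot10\cdot1.2}{20}+\sqrt{\frac{802\log4}{400}}<2.4+1.7<5 .$$

Thus (4) fails with probability at least $2\delta$. ∎

## Appendix V. Proof of Proposition 2

Substituting $P=g+u-d$ in (7) makes the feasible set independent of $\Delta$:

$$c(\widehat d+\Delta\mathbf 1,d)=\min_{P\in\mathcal P}\Big\{\alpha^\top(\widehat d+\Delta\mathbf 1)+\beta^\top\big(P+d-\widehat d-\Delta\mathbf 1\big)_+\Big\}.$$

For fixed $P$, the expression in braces is piecewise linear in $\Delta$, with slopes between $(\alpha-\beta)^\top\mathbf 1$ and $\alpha^\top\mathbf 1$. It is therefore $\widetilde C$-Lipschitz, and so is the minimum over $P$.

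Since $\mathcal P$ is bounded, the minimum has slope $\alpha^\top\mathbf 1$ for all sufficiently large $\Delta$, and slope $(\alpha-\beta)^\top\mathbf 1$ for all sufficiently negative $\Delta$. Hence no smaller constant works. ∎
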